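# Mean-field models beyond CPA: Rigidity and a surface law at finite cluster order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neu and Speicher realized the coherent potential approximation (CPA) by a Hamiltonian with free site energies, for which each term of the self-energy involves one site. We ask what is gained, for bounded non-constant disorder, by admitting terms with up to $m$ sites. For an alloy with finitely many components, every translation-invariant model of this kind is again free. For general bounded disorder and nearest-neighbour hopping, translation-invariant models miss the two-particle Green's function of the Anderson model by at least a constant independent of $m$. Without translation invariance, the best possible mean error is of order $m^{-1/d}$. For binary alloys we also show that lattice-symmetric $m$-site truncations of the self-energy which are nearly exact on bonds violate causality for some inhomogeneous Hamiltonian.

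PACS numbers: 71.23.-k, 02.10.Yn

The coherent potential approximation reduces the Anderson model to a self-consistent problem on one site. Neu and Speicher [1,2], extending Wegner's $n$-orbital model [3], showed that it is the exact solution of another Hamiltonian. Its site energies are randomly rotated $n\times n$ matrices, which become free for $n\to\infty$. This model is translation-invariant and has a positive density of states, and its equations close. One would like to have a sequence of models with these properties which approaches the Anderson model.

The known cluster extensions of CPA each have a drawback. The molecular CPA [4] breaks translation invariance and has an error given by the surface-to-volume ratio of its cells [5]. Nickel and Butler [6] found numerically that a translation-invariant pair approximation has singularities off the real axis. For interacting electrons, Biroli, Parcollet and Kotliar [7] showed that the analogous nested cluster schemes can turn a causal propagator into a non-causal self-energy. Vučičević et al. [8] related the failure of these schemes, again numerically, to the multivaluedness of the Luttinger–Ward functional [9]. All these results concern particular schemes.

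In this letter we prove bounds for all models whose self-energy is a sum of terms involving boundedly many sites. The terms may have arbitrary coefficients and arbitrary range. Our main tool is a rigorous form of the link suggested in [8]: a branch locus of such a self-energy can depend on only boundedly many sites.

We begin with the setting. Let $\mu$ be a probability measure on $[-M,M]$ which is not a point mass. A *model* is a family of self-adjoint operators $f_r$, $r\in\mathbb Z^d$, in a $C^*$-algebra with a faithful tracial state $\langle\cdot\rangle$, each $f_r$ having distribution $\mu$. Its Hamiltonian is

$$H=H_0+\sum_r f_r\,|r\rangle\langle r| .$$

Commuting independent $f_r$ give the Anderson model, and free $f_r$ give the model of [1]. Any limit in moments of matrices $u_rfu_r^*$ with limiting spectrum $\mu$ is a model, however the $u_r$ are correlated.

For a word $w=r_1\dots r_p$ of sites, let $k(w)$ be the non-crossing cumulant of $f_{r_1},\dots,f_{r_p}$. It is cyclically invariant and bounded by $(16M)^p$. Subfamilies are free exactly when all cumulants mixing them vanish [10,11]. For scalar matrices $A_r$, indexed by a finite set $\Lambda$, put

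$$G(b)=\Big\langle\Big(b-\sum_{r\in\Lambda}A_r\otimes f_r\Big)^{-1}\Big\rangle, \tag{1}$$

where the average is taken entrywise. The choice $A_r=|r\rangle\langle r|$, $b=z-H_0$ gives the one-particle Green's function. For small $\|b^{-1}\|$, the moment-cumulant recursion yields Dyson's equation [2,12]

$$b=G^{-1}+\Sigma(G),\qquad \Sigma(G)=\sum_{p\ge1}\ \sum_{r_1,\dots,r_p}k(r_1\dots r_p)\,A_{r_1}GA_{r_2}\cdots GA_{r_p}. \tag{2}$$

We say that a model has *cluster order at most $m$* if $k(w)=0$ whenever $w$ contains more than $m$ different sites. Order one is freeness. The molecular CPA is the model in which the $f_r$ are independent within each cell and different cells are free. Its order is at most the number of sites in a cell.

**Theorem 1.** *Let $\mu$ have finite support. In any model of finite cluster order, the lattice splits into finite cells which are free from each other. If the model is also translation-invariant, then the $f_r$ are free.*

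For other distributions there can be translation-invariant improvements of CPA, as an example at the end shows. We prove that they cannot converge. Let $H_0$ be nearest-neighbour hopping with real amplitude $v\ne0$, and consider the two-particle Green's function

$$\mathcal G=\big\langle (z_1-H)^{-1}_{rs}\,(z_2-H)^{-1}_{s'r'}\big\rangle .$$

Let $\mathcal E(x)$ be its largest deviation from the Anderson value, for $r,s,s',r'$ within distance $L$ of $x$ and $|z_1|=|z_2|=2(2d|v|+M)$. Let $\bar{\mathcal E}$ be the lower limit of the averages of $\mathcal E(x)$ over large centred boxes.

**Theorem 2.** *There are $L,c,C>0$, depending only on $\mu,d,v$, such that for every $m$ and every model of cluster order at most $m$,*

$$\sup_x\mathcal E(x)\ge c,\qquad \bar{\mathcal E}\ge c\,m^{-1/d}. \tag{3}$$

*In particular, $\mathcal E(x)\ge c$ at every site of a translation-invariant model. The molecular CPA with cubic cells of side $\lfloor m^{1/d}\rfloor$ has $\bar{\mathcal E}\le C\,m^{-1/d}$.*

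One may also give up the Hamiltonian and ask only for causality. Let $k_A$ be the cumulants of the Anderson model. A *truncation of order $m$* is Eq. (2) with $A_r=|r\rangle\langle r|$ and $k(w)=\theta(w)k_A(w)$. Here the weights satisfy $|\theta|\le1$, are invariant under lattice translations and reflections, and vanish on words with more than $m$ different sites.

For small $\|b^{-1}\|$ this equation has a unique small solution $G(b)$, by contraction. We call the truncation *causal on $\Lambda$* if, for every hermitian $H_0$ on $\Lambda$, the function $G(z-H_0)$ continues analytically to $\operatorname{Im}z>0$ with $\operatorname{Im}G\le0$. Put $g(z)=\int(z-x)^{-1}d\mu(x)$.

**Theorem 3.** *Suppose that $g'$ has a simple zero in the upper half-plane. There are $p_0$ and $\varepsilon>0$, depending only on $\mu$, with the following property. If a truncation of order $m$ has $|\theta(w)-1|<\varepsilon$ for all words of length at most $p_0$ supported on a nearest-neighbour bond, then it is not causal on $m+1$ consecutive sites of a lattice line.*

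The hypothesis holds for every binary alloy, because the numerator of $g'$ is then a real quadratic without real zeros. The theorem applies in particular to the $m$-site CPA, which keeps all terms with at most $m$ sites, for every $m\ge2$.

We first prove Theorem 1, which is algebraic. Fix $r$, regard the sites as non-commuting letters, and define the formal series

$$R_j=\sum_w k(f_r^j,w)\,w,\qquad R=R_1,\qquad R_0=1 .$$

Here $f_r^j$ is a single argument of the cumulant, and the empty word is included. The formula for cumulants with a product as argument [2,11] is

$$k(ab,w)=k(a,b,w)+\sum_{w=w'w''}k(b,w')\,k(a,w'').$$

It gives

$$R_{j+1}=\partial R_j+RR_j, \tag{4}$$

where $\partial$ removes an initial letter $r$ and annihilates words not beginning with $r$. If $\mu$ has $q$ atoms, then $f_r$ satisfies a polynomial equation of degree $q$. Hence $R_q$ is a linear combination of $R_0,\dots,R_{q-1}$.

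Take disjoint finite sets $T\ni r$, $P$ and $P'$, with $|P|=|P'|=l\ge1$. Set all other letters to zero, and call the letters of $P\cup P'$ *outer*. Let $R_P$ be the part of $R$ made of words whose set of outer letters is exactly $P$, and define $R_{P'}$ likewise. We claim:

$(*)$ *If $R_P\ne0$ and $R_{P'}\ne0$, then some word of $R$ has more than $l$ different outer letters.*

Call a word *thin* if it has at most $l$ different outer letters, and suppose that all words of $R$ are thin. By induction from (4), each word of $R_j$ is a product of at most $j$ thin words, and each word of $R_j-R^j$ is a product of at most $j-1$. The relation for $R_q$ then shows that each word of $R^q$ is a product of at most $q-1$ thin words.

Now consider words whose outer letters form $q$ successive runs, which use exactly the letters of $P,P',P,\dots$ in turn. Cut such a word into thin pieces. A piece cannot meet three runs, so it contains at most $l$ of the $ql$ pairs (run, letter). At least $q$ pieces are therefore needed, and these words cannot occur in $R^q$.

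If there are exactly $q$ pieces, each contains $l$ pairs and no pair is shared. Reading from the left, the $j$-th piece must carry precisely the $j$-th run. Hence the part of $R^q$ made of these words is the product $R_PR_{P'}R_P\cdots$ of $q$ factors. It is non-zero, since formal series have no zero divisors. This contradiction proves $(*)$.

Call two sites *linked* if they are equal or occur together in a non-vanishing cumulant. Suppose that $r$ is linked to two other sites $a\neq b$. By cyclicity, $R$ has a word containing $a$ and a word containing $b$. If neither contains both, apply $(*)$ with $P=\{a\}$, $P'=\{b\}$, and with $T$ consisting of $r$ and the remaining letters of the two words. In either case $a$ and $b$ are linked. Linking is thus an equivalence relation, and its classes are free from each other.

Suppose that the class of $r$ is infinite. The letter sets of the words of $R$, with $r$ added, then form an infinite family of sets of bounded size. By the infinite sunflower lemma, infinitely many of them have the form $T\cup P_i$, with pairwise disjoint $P_i$ of a common size $l\ge1$. Applying $(*)$ to $(P_1,P_2),(P_3,P_4),\dots$ and passing to a subsequence gives a family of the same kind with larger $l$. Repeating this contradicts the bound on the cluster order. So all classes are finite.

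Under translation invariance, the class of the origin is a finite subgroup of $\mathbb Z^d$, hence trivial. This proves Theorem 1. Its closest one-variable relative is the free indecomposability of finitely supported measures [13].

The other two theorems rest on a lemma which uses no positivity. Let the $A_r$ depend linearly on real parameters $t_\alpha$, each of which belongs to one site. Let $G(t,b)$ be analytic, and holomorphic in $b$, on a connected open set $\Omega$. Assume that it satisfies (2), with cluster order at most $m$, on a non-empty open subset.

Write $J$ for the derivative of $G$ in $b$, $\hat J$ for its adjugate, and $\Delta=\det J$. Let $d\Delta$ be the differential in $b$, and put

$$Z=\{\Delta=0,\ d\Delta\ne0\},\qquad V_\alpha=\Delta\,\partial_\alpha-(\hat J\partial_\alpha G)\cdot\partial_b .$$

The set $Z$ is a real-analytic manifold. We call a site *active* at a point of $Z$ if $V_\alpha\Delta\ne0$ there for one of its parameters.

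**Lemma.** *On each connected component of $Z$, at most $m$ sites are active anywhere.*

To see this, note that $D_\alpha=\Delta^{-1}V_\alpha$ is the derivative in $t_\alpha$ at fixed $G$. If $\alpha_1,\dots,\alpha_{m+1}$ belong to different sites, then (2) gives $D_{\alpha_{m+1}}\cdots D_{\alpha_1}b=0$. On the other hand, $D_{\alpha_j}\cdots D_{\alpha_1}b=\Delta^{1-2j}B_j$, where

$$B_1=V_{\alpha_1}b,\qquad B_{j+1}=\Delta\,V_{\alpha_{j+1}}B_j-(2j-1)(V_{\alpha_{j+1}}\Delta)B_j .$$

The $B_j$ are analytic on $\Omega$, so $B_{m+1}$ vanishes on all of $\Omega$. Restrict this identity to $Z$ and apply $d\Delta$. Since $d\Delta(B_1)=V_{\alpha_1}\Delta$ there, we obtain

$$\prod_{j=1}^{m+1}V_{\alpha_j}\Delta=0\quad\text{on }Z .$$

On a connected analytic manifold one of the factors must vanish identically, which proves the lemma.

We call a zero of $\Delta$ a *fold* if $\chi:=d\Delta(\hat JG)\ne0$ there. Suppose that the kernel of $J$ is spanned by one vector $e$, and let $\lambda\neq0$ be a functional annihilating its range. Then $\hat J=c_0\,e\lambda$ with $c_0\ne0$, and Jacobi's formula gives

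$$d\Delta(\delta)=c_0\,\lambda\big(G''(e,\delta)\big),\qquad \chi=c_0^2\,\lambda(G)\,\lambda\big(G''(e,e)\big). \tag{5}$$

To prove Theorem 2 we construct a fold which can be carried through any region where the model resembles the Anderson model. For this construction we shift and rescale the $f_r$ to mean zero and variance one, which preserves the cluster order.

Tile the lattice by cubes with an even number $N$ of sites, and number the sites of each cube. Let $\gamma_1,\dots,\gamma_N$ be anticommuting hermitian unitaries generating the matrices of size $2^{N/2}$, and let $\operatorname{tr}$ be the normalized trace. Put $A_r=\sum_jt_{rj}\gamma_j$. For a cube $Q$ with sites $r_j$, let $t^Q$ be the choice $A_{r_j}=\gamma_j/\sqrt N$, with $A_r=0$ outside $Q$. For adjacent cubes $Q,Q'$ and

$$t=t^Q\cos\phi+t^{Q'}\sin\phi,\qquad 0\le\phi\le\pi/2, \tag{6}$$

the sum in (1) is $\gamma\cdot Y$, where $Y_j=(f_{r_j}\cos\phi+f_{r_j'}\sin\phi)/\sqrt N$.

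First suppose that these $2N$ variables commute, have the prescribed single-site distribution, and have the mixed moments of independent variables up to order four. Let $\mathcal C$ be the set of all resulting functions $G$ on $\{\operatorname{Im}b>0\}$, as the joint law and $\phi$ vary. It is compact for locally uniform convergence. For unit vectors $u$ we have

$$\langle(u\cdot Y)^2\rangle=1/N,\qquad \langle(|Y|^2-1)^2\rangle=O(1/N). \tag{7}$$

Take $b=i\eta+\gamma\cdot a$ with real $\eta>0$ and $a\in\mathbb R^N$. Put $W=Y-a$ and $S=\eta^2+|W|^2$. The resolvent is $-(i\eta+\gamma\cdot W)/S$, so

$$h(\eta,a):=i\operatorname{tr}G=\langle\eta/S\rangle .$$

We compare $h$ with $h_\infty=\eta/(\eta^2+1+|a|^2)$ near $(1,0)$. The function $\eta/S$ and its first two derivatives in a unit direction $(u_0,u)$ depend on $Y$ only through $|W|^2$ and $u\cdot W$, with Lipschitz constants independent of $N$. By (7), these two quantities equal $1+|a|^2$ and $-u\cdot a$ up to errors of $L^2$-norm $O(N^{-1/2})$. Thus $h-h_\infty$ and its first two directional derivatives are uniformly $O(N^{-1/2})$.

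The function $h_\infty$ has a maximum at $(1,0)$ with Hessian $-\frac12 I$. Its Hessian is below $-\frac13 I$ on a ball of radius independent of $N$. We fix $N$ so large that every $h$ has a negative definite Hessian and an interior maximum on this ball. The maximum is unique and defines a point $b(G)$, continuous in $G\in\mathcal C$.

At this point $\langle W/S^2\rangle=0$ and $\langle|W|^2/S^2\rangle=\eta^2\langle S^{-2}\rangle$. The matrix $\langle W_jW_l/S^2\rangle$ is positive definite, because $Y$ has a non-singular covariance. Let $c_j>0$ be its eigenvalues and $\gamma_j'$ the correspondingly rotated generators. Then

$$J\delta=-\big\langle S^{-2}(i\eta+\gamma\cdot W)\,\delta\,(i\eta+\gamma\cdot W)\big\rangle=\sum_jc_j\,(\delta-\gamma_j'\delta\gamma_j').$$

Each summand is positive semidefinite for the trace inner product. The kernel of $J$ is therefore the commutant of the $\gamma_j'$, which consists of the scalars. We may take $e=1$ and $\lambda=\operatorname{tr}$ in (5). Since $h\ne0$ and $\partial_\eta^2h\ne0$, the point $b(G)$ is a fold.

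This fold is stable. It solves the equations

$$\Delta=0,\qquad \nabla_a\operatorname{tr}G=0 \tag{8}$$

for complex $(\eta,a)$. By (5), the Jacobian of (8) is the Hessian of $h$ with its rows multiplied by non-zero constants. The implicit function theorem thus continues the solution to all holomorphic maps near a given $G\in\mathcal C$. By local uniqueness and compactness, these continuations agree on a sufficiently small neighbourhood $\mathcal N$ of $\mathcal C$, on which also $\chi\ne0$. So every $G\in\mathcal N$ has a fold $b(G)$, continuous in $G$.

Now return to an arbitrary model. Call adjacent cubes a *good pair* if all mixed moments of order at most four on their union are within $\epsilon$ of the Anderson values. There is $\epsilon>0$, depending only on $\mu$ and $N$, such that $G(t,\cdot)\in\mathcal N$ along the path (6) of every good pair.

Indeed, otherwise take counterexamples with $\epsilon\to0$, and pass to a subsequence along which $\phi$ and all mixed moments of the $2N$ variables converge. In the limit $\langle[f_r,f_s]^*[f_r,f_s]\rangle=0$. The limiting trace is therefore a commuting law of the kind defining $\mathcal C$. The functions (1) converge to the corresponding element of $\mathcal C$ for small $\|b^{-1}\|$. The bound $\|G\|\le\|(\operatorname{Im}b)^{-1}\|$ and Vitali's theorem give locally uniform convergence, a contradiction.

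Suppose that $m+1$ cubes are connected by good pairs. Let $\Lambda$ be their union and $\Omega=\{(t,b):\operatorname{Im}b>0\}$. Following the folds along the paths (6) shows that the folds at all the points $t^Q$ lie in one component of $Z$. Since (1) is homogeneous of degree $-1$ in $(t,b)$, we have $\sum t_\alpha\partial_\alpha G=-G-Jb$. At a fold this gives

$$\sum_\alpha t_\alpha V_\alpha\Delta=\chi\ne0 .$$

Hence some site of $Q$ is active at $t^Q$. There are then $m+1$ active sites, contrary to the lemma. *Good pairs therefore connect at most $m$ cubes.*

By the isoperimetric inequality in $\mathbb Z^d$, a set of $l\le m$ cubes has at least $l^{1-1/d}\ge l\,m^{-1/d}$ members with a neighbour outside the set. Applying this to the components formed by good pairs, we find that the cubes belonging to a bad pair have lower density at least $m^{-1/d}$.

It remains to see that $\mathcal G$ detects a bad pair. We have $1=(H^0)_{rr}$ and $f_r=H_{rr}$. If $r,s$ have lattice distance $l\geq 0$, then

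$$(H^{l+2})_{rs}=\text{const}+v^l\sum_{x_0,\dots,x_l}\ \sum_{0\le i\le j\le l}f_{x_i}f_{x_j},$$

where the first sum runs over shortest paths from $r$ to $s$. Terms with a single $f$ are excluded by parity. By induction on $l$, every product $f_rf_s$ is a linear combination of nearby matrix elements of powers of $H$, with coefficients independent of the model.

All mixed moments up to order four on two adjacent cubes are thus fixed linear combinations of Laurent coefficients of $\mathcal G$. Choose $L$ larger than the diameter of two adjacent cubes. Cauchy's estimate then gives $\mathcal E(x)\ge c$ on every bad pair, which proves (3).

For the molecular CPA, let $x$ have distance $l$ from the complement of its cell. The Neumann series for $\mathcal G$ agrees with that of the Anderson model in all orders below $l-L$, so $\mathcal E(x)=O(2^{-l})$. Averaging over the cell completes the proof of Theorem 2.

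We turn to Theorem 3 and suppose that the truncation is causal on a set $\Lambda$ of $m+1$ consecutive sites. Since $zG\to1$, the Nevanlinna representation gives $\|G\|\le1/\operatorname{Im}z$.

We first show that $G(b)$ is holomorphic near the set

$$\mathcal S=\{z-H_0:\ \operatorname{Im}z>0,\ H_0=H_0^*\}.$$

The argument is the usual one for the cross theorem [14]. We may take $H_0$ traceless. Map the unit disc conformally onto $\operatorname{Im}z>\eta$, sending $0$ far up the imaginary axis, and expand $G$ at $0$. The $j$-th coefficient is holomorphic in $H_0$ on a prescribed complex ball. It is bounded there by $C^{j+1}$, and by $1/\eta$ at hermitian points. The two-constants theorem, applied on complex lines, bounds it by $C'(1+\delta)^j$ near any hermitian point, with $\delta$ arbitrarily small. The series therefore converges locally uniformly near each point of $\mathcal S$ with $\operatorname{Im}z>\eta$, and $\eta>0$ is arbitrary. The neighbourhoods and bounds depend only on $|\Lambda|$ and $M$.

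With $T=\operatorname{diag}(t_r)$, the function $G(t,b)=T^{-1}G(bT^{-1})$ solves (2) for $A_r=t_r|r\rangle\langle r|$. The lemma thus applies on a connected neighbourhood of $\{T=1\}\times\mathcal S$. At zeros of $\Delta$ with $T=1$,

$$V_r\Delta=d\Delta\big(\hat J(|r\rangle\langle r|G)\big). \tag{9}$$

Next, $k_A(ww')=0$ if the non-empty words $w,w'$ share no site. This follows from Lehner's formula [15], which expresses a non-crossing cumulant as a sum of products of classical cumulants over connected partitions. For block-diagonal $b$, the matrix $G$ is block-diagonal, with the Green's functions $G_B$ of the subsystems as blocks. In particular the subsystems are causal. The vanishing of $k_A(ww')$ shows that $J$ acts on an off-diagonal block as $\delta\mapsto-G_B\delta G_{B'}$. By analytic continuation,

$$\Delta=\pm\prod_B\Delta_B\,(\det G_B)^{2(|\Lambda|-|B|)} \tag{10}$$

for block-diagonal $b$ near $\mathcal S$.

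We now compute the determinant $\Delta_2$ of the exact two-site Anderson model near $b=z_*I$, where $z_*$ is the simple zero of $g'$. Write $z_j=b_{jj}$, $g_j=g(z_j)$ and $u=b_{12}b_{21}$. Expanding the $2\times2$ inverse gives

$$G_{11}=g_1-ug_1'g_2-\tfrac12u^2g_1''g_2'+O(u^3),\qquad G_{12}=-b_{12}\big(g_1g_2+ug_1'g_2'+O(u^2)\big).$$

Since $g(z_*)\ne0$, we may use $z_1,z_2,G_{12},G_{21}$ as coordinates. With $\omega=G_{12}G_{21}$,

$$G_{11}=g_1-\omega\frac{g_1'}{g_1^2g_2}+\omega^2\frac{(4g_1'^2-g_1g_1'')\,g_2'}{2g_1^5g_2^4}+O(\omega^3). \tag{11}$$

Put $X_j=\partial G_{jj}/\partial z_j=g_j'+O(\omega)$. As $g''(z_*)\ne0$, the $X_j$ can replace the $z_j$ as coordinates. Equation (11) gives

$$\partial G_{11}/\partial z_2=\omega X_1X_2/(g_1g_2)^2+\omega^2U_0,$$

where $U_0$ is holomorphic and equals $-g''(z_*)^2/(2g(z_*)^8)\ne0$ at the base point. The same holds with the two sites exchanged. Therefore

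$$\Delta_2=U_1\,(X_1X_2-U_2\,\omega^4), \tag{12}$$

with non-vanishing holomorphic $U_1,U_2$. Near the base point, every zero with $\omega\ne0$ has $d\Delta_2\ne0$, as differentiation in $\omega$ shows. Hopping thus joins the two single-site branch loci into one smooth surface.

Consider the matrices

$$b=\begin{pmatrix}z+y&x\\x&z-y\end{pmatrix},\qquad 0\le x\le x_0,\quad -\rho\le y\le\rho,\quad |z-z_*|\le2\rho. \tag{13}$$

At $x=0$ we have $\Delta_2=U_1\,g'(z+y)\,g'(z-y)$. Choosing first $\rho$ and then $x_0$ small, we obtain from this and (12):

(i) On the disc $|z-z_*|\le6\rho$, which lies in the upper half-plane, $g$ has no zero and $g'$ has exactly one. This zero $z_0$ is simple, and $|z_0-z_*|<\rho/2$.

(ii) On the set (13), the two-site $G$ is invertible, and $\Delta_2\ne0$ for $|z-z_*|=2\rho$. Moreover, $\Delta_2$ and $d\Delta_2$ have no common zero if $x=x_0$ or $|y|=\rho$.

These conditions are stable under locally uniform approximation. As $p_0\to\infty$ and $\varepsilon\to0$, the one- and two-site functions of causal truncations converge to the Anderson ones for small $\|b^{-1}\|$. The bounds above, for $|\Lambda|\le2$, and Vitali's theorem extend this convergence to a neighbourhood of $\mathcal S$. We can therefore fix $p_0$ and $\varepsilon$, independently of $m$, so that (i) and (ii) hold for the one- and two-site functions of our truncation. From now on $z_0$ and $\Delta_2$ refer to these.

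Let $Z_r\subset\mathcal S$ be the connected set of diagonal matrices with $b_{rr}=z_0$ and all other diagonal entries in $z_0-[2\rho,4\rho]$. On $Z_r$, the kernel of $J$ is spanned by $|r\rangle\langle r|$, and $\lambda$ is the $(r,r)$ entry. By (5), (9) and (i), $Z_r$ lies in $Z$ and the site $r$ is active there.

For neighbours $r,s$, use the block (13) on these two sites and the diagonal entry $z-3\rho$ on all others. By (10), (i) and (ii), $\Delta$ is then a non-vanishing multiple of $\Delta_2$. Start in $Z_r$, at $(x,y,z)=(0,\rho,z_0-\rho)$. Raise $x$ to $x_0$ and then lower $y$ to $0$, following a zero $z$ of $\Delta_2$ continuously. By (ii), the zero stays in the disc and the path stays in $Z$.

By reflection symmetry, $\Delta_2$ is even in $y$. Retracing the path with $y$ replaced by $-y$ therefore leads to $Z_s$. Thus all $m+1$ sets $Z_r$ lie in one component of $Z$. This contradicts the lemma and proves Theorem 3.

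Two examples on the chain illustrate the role of $\mu$. For the binary disorder treated in [1], Theorem 1 says that every translation-invariant model of finite cluster order has exactly the Green's functions of the free model.

For Wegner's semicircle law of variance $\sigma^2$ this is false. Let $x_r,y_r$ be commuting independent semicircular variables of variance $\sigma^2/2$, let different pairs $(x_r,y_r)$ be free, and put

$$f_r=x_r+y_{r+1}.$$

This model is translation-invariant, has the required single-site law, and has cluster order two. Its first crossing cumulant is $k(r,r+1,r,r+1)=\sigma^4/4$, compared with $0$ in CPA and $\sigma^4$ in the Anderson model. So CPA can be improved here, but by Theorem 2 only to within a fixed distance of the exact result.

We close with the limits of these statements. The constants come from compactness and are not explicit. Theorem 2 bounds the largest and the mean error, while the error at the centre of a molecular cell is exponentially small. The $H_0$ of Theorem 3 need not be translation-invariant, so the theorem does not conflict with the causality argument of [7] for periodized clusters on homogeneous lattices. Finally, the travelling cluster approximation [16] sums arbitrarily long chains of clusters, and the dynamical cluster approximation [17] coarse-grains the propagator. Both lie outside the class considered here.
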